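# A short proof of Horn's theorem on global optimization with unknown Lipschitz constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Horn determined the complexity of minimizing, from function values, Lipschitz functions on $[0,1]^d$ whose level sets at small height $\delta$ above the minimum have measure at most $D\delta^{d/2}$. Under his condition on the class parameters, the optimal error for $n$ values has order $n^{-2/d}$. This order can be attained without knowing the Lipschitz constant. Non-adaptive deterministic methods do not attain it, and Monte Carlo methods do not improve it. We give a short, self-contained proof. The algorithm splits one cube per step, and its guess for the Lipschitz constant in step $t$ is the largest power of 3 dividing $t$. Only the steps with one suitable guess have to be analyzed. All lower bounds come from a single family of functions.

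## 1 Introduction

The task is to find a point at which a function $f:[0,1]^d\to\mathbb R$ is almost minimal, using few function values. Distances are taken in the maximum norm, cubes are parallel to the axes, and $\lambda^d$ is Lebesgue measure. For $L,D,\varrho>0$, the class $F=F^d_{L,D,\varrho}$ of Horn (2006) consists of the functions with

$$|f(x)-f(y)|\le L\|x-y\|\qquad\text{for all }x,y\in[0,1]^d \tag{1}$$

whose level sets $A(f,\delta)=\{x: f(x)\le\min f+\delta\}$ satisfy

$$\lambda^d(A(f,\delta))\le D\,\delta^{d/2}\qquad\text{for }0<\delta\le\varrho. \tag{2}$$

For the lower bounds only, we use Horn's standing assumption

$$\varrho<\tfrac14L^2D^{2/d}. \tag{3}$$

Let $e_n$ be the infimum of the worst case errors on $F$ of deterministic methods that use at most $n$ function values. Define $e_n^{\rm non}$ likewise for non-adaptive deterministic methods and $e_n^{\rm MC}$ for Monte Carlo methods. We prove Horn's theorem in the following form.

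**Theorem 1** *Assume (3), and let $n$ be sufficiently large in terms of $d,L,D,\varrho$.*

*(a) We have*
$$\tfrac1{33}\,L^2D^{2/d}n^{-2/d}\le e_n^{\rm MC}\le e_n\le 41\,L^2D^{2/d}n^{-2/d}.$$
*The upper bound holds for a method that uses $L$ but neither $D$ nor $\varrho$.*

*(b) There are deterministic methods $U_n$, using $n$ values and none of $L,D,\varrho$, whose error on $F$ is at most*
$$162\,K^{2+2/d}D^{2/d}n^{-2/d}.$$
*Here $K$ is the least of $1,3,9,\dots$ with $K\ge L$. Moreover, the error of $U_n$ tends to $0$ for every continuous $f$.*

*(c) We have $\frac15Ln^{-1/d}\le e_n^{\rm non}\le Ln^{-1/d}$.*

Section 2 treats known and unknown $L$ by one argument. Section 3 contains the lower bounds and completes the proof. No result from the literature is used in the proofs.

### 1.1 Earlier complexity results

For known $L$, upper bounds are obtained by counting the cubes that fit into a level set. Horn takes this idea from Perevozchikov (1990). Munos (2011) uses it for the algorithm DOO, which is our algorithm with a constant guess. Refinements are due to Bouttier et al. (2020) and Bachoc et al. (2021). Lemma 3 below is this known count.

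For unknown $L$, the method DIRECT of Jones et al. (1993) splits cells that have the best lower bound for some guess of the constant. Their paper gives no rate. The methods SOO of Munos (2011) and SequOOL of Bartlett et al. (2019) need less smoothness than (1), but on $F$ their bounds miss the order $n^{-2/d}$ by at least a power of $\log n$. A logarithm is also lost if the budget is divided equally among $\log n$ copies of DOO, a scheme that Bartlett et al. discuss, following Grill et al. (2015).

The only earlier proof of the exact order for unknown $L$ that we know is Horn's. He runs one search for each guess $1,3,9,\dots$ and prescribes the *depth* of each search. He must then estimate the cost of every search, including those whose guess is too small or too large, and sum over depths and guesses. This is the longest part of his proof.

**Remark 2** We prescribe instead the *frequency* of each guess, and let all guesses work on one partition. The cost is then known in advance. A step with a valid guess makes progress whatever partition it finds, so the other steps need no analysis. No cell is discarded, so no induction is needed to keep track of a minimizer. Passing from known to unknown $L$ takes two sentences.

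Giving each candidate a fixed share of the time is the idea of Levin's (1973) universal search. Related devices in heuristic search appear in Valenzano et al. (2010) and Aine et al. (2016). Our lower bounds use Bakhvalov's (1959) averaging argument and, like Horn's, hide a well in a plateau. We write the well as a minimum with a cone, which is also a known device; see Zhao (2026) for a recent use. One formula then replaces Horn's two piecewise constructions and his interpolation lemma.

## 2 Optimization algorithms

A deterministic method $M$ evaluates $f$ at finitely many knots and returns a point $x_*\in[0,1]^d$. Each knot, the decision to stop, and $x_*$ are functions of the values seen so far. The method is non-adaptive if its knots are fixed in advance. Its cost is the largest number of oracle calls it makes for an $f\in F$, and its errors are

$$\Delta(M,f)=f(x_*)-\min f,\qquad \Delta(M,F)=\sup_{f\in F}\Delta(M,f).$$

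A *cell* is $[0,1]^d$ or a closed cube obtained from it by repeated splitting into $3^d$ congruent subcubes. We write $c_Q$ for the center of a cell $Q$ and $r_Q$ for its radius, that is, half its side. Figure 1 shows the algorithm for a sequence of guesses $K_1,K_2,\dots>0$. Ties are broken by any fixed rule.

```
start:
    set P := { [0,1]^d };  evaluate f at the center.
step t = 1, 2, ... :
    choose Q in P that minimizes  f(c_Q) - K_t r_Q;
    replace Q in P by its 3^d subcubes;
    evaluate f at the 3^d - 1 new centers.
```

*Fig. 1. The algorithm with guesses $K_1,K_2,\dots$*

The cells in $P$ always cover $[0,1]^d$, no cell is chosen twice, and the first $t\ge1$ steps need at most $3^dt$ calls in all. We stop after $n$ calls and return a knot with the least value. Two sequences of guesses are used:

- The method $B_n^K$ takes $K_t=K$ for all $t$.
- The method $U_n$ takes for $K_t$ the largest power of 3 dividing $t$, that is, $1,1,3,1,1,3,1,1,9,\dots$

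Call a cell $Q$ *$K$-critical* if $f(c_Q)\le\min f+Kr_Q$. Put

$$c(d)=\frac1{1-3^{-d/2}}<3,\qquad N(K,\varepsilon)=c(d)\,D\Big(\frac{K^2}{2\varepsilon}\Big)^{d/2}+\frac32\Big(\frac K\varrho\Big)^d .$$

**Lemma 3** *Let $f\in F$, $K\ge L$ and $\varepsilon>0$. There are at most $N(K,\varepsilon)$ cells $Q$ that are $K$-critical and satisfy $Kr_Q\ge\varepsilon$.*

**Proof.** Fix a radius $r\ge\varepsilon/K$. The cells of radius $r$ have volume $(2r)^d$ and disjoint interiors. By (1), the $K$-critical ones lie in $A(f,2Kr)$. If $2Kr\le\varrho$, then by (2) their number is at most

$$D\Big(\frac K{2r}\Big)^{d/2}\le D\Big(\frac{K^2}{2\varepsilon}\Big)^{d/2}.$$

If $2Kr>\varrho$, their number is at most

$$(2r)^{-d}\le (K/\varrho)^d .$$

Tripling $r$ multiplies the two left-hand sides by $3^{-d/2}$ and $3^{-d}$, respectively. Summing the two geometric series gives the claim. ∎

**Theorem 4** *Let $K\ge L$ and $\varepsilon>0$.*

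*(a) If $n\ge3^d(N(K,\varepsilon)+1)$, then $\Delta(B_n^K,F)\le\varepsilon$.*

*(b) If $K\in\{1,3,9,\dots\}$ and $n\ge2K\cdot3^d(N(K,\varepsilon)+1)$, then $\Delta(U_n,F)\le\varepsilon$.*

*(c) For every continuous $f$, we have $\Delta(U_n,f)\to0$.*

**Proof.** Let $f\in F$, and consider any step with $K_t=K$. Some cell $Q^*\in P$ contains a minimizer. Hence, by (1), the chosen cell $Q$ satisfies

$$f(c_Q)-Kr_Q\le f(c_{Q^*})-Kr_{Q^*}\le\min f. \tag{4}$$

So $Q$ is $K$-critical, whatever happened in earlier steps. Let $u=\lfloor N(K,\varepsilon)\rfloor+1$. By Lemma 3, among any $u$ steps with guess $K$ there is one that chooses a cell with $Kr_Q<\varepsilon$. Its center is a knot, and $f(c_Q)-\min f<\varepsilon$ by (4). It is therefore enough that the guess $K$ is used $u$ times.

(a) The budget pays for $u$ steps, all with guess $K$.

(b) Of two consecutive multiples of $K$, at least one is not divisible by $3K$. So the guess $K$ is used at least $u$ times in the first $2Ku$ steps, and the budget pays for these.

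(c) Let $f$ be continuous with a minimizer $x^*$, and let $\eta>0$. As $f$ is bounded and continuous at $x^*$, there is a power $K$ of 3 with $f(x)\le\min f+\eta+K\|x-x^*\|$ for all $x$. In the steps with this guess, (4) holds with $\min f+\eta$ on the right. These steps choose infinitely many distinct cells, whose radii must tend to $0$. Thus $\limsup_n\Delta(U_n,f)\le\eta$. ∎

The next two remarks compare this with Horn's results. They are not needed for Theorem 1.

**Remark 5** For unknown $L$, the leading term of our cost bound is $DK^{d+1}\varepsilon^{-d/2}$, up to a factor depending on $d$. Horn's Theorem 5 has the larger power $K^{(h+2)d/2}$, where $h\ge3$ is a parameter of his method.

For known $L$, his Theorem 3 bounds the cost by $3(3/2)^dDL^d\varepsilon^{-d/2}$ at the error levels $\varepsilon=L3^{1-k}/2$, for large $k$. At these levels, $Lr_Q<3\varepsilon$ implies $Lr_Q\le\varepsilon$. So our proof needs only $3^d(N(L,3\varepsilon)+1)$ calls, with the smaller leading term $c(d)(3/2)^{d/2}DL^d\varepsilon^{-d/2}$.

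**Remark 6** Lemma 3 also gives the rate $n^{-2/d}$ for Horn's own two methods, with other constants than his. His search with guess $K$ proceeds level by level. It splits a current cell $Q$ if $f(c_Q)\le f_*+Kr_Q$, where $f_*$ is the least value seen, and drops it otherwise. If $K\ge L$, a cell containing a minimizer is never dropped. Then $f_*-\min f\le Lr_Q$ whenever $Q$ is tested, so only $2K$-critical cells are split. After $k$ levels the error is $O(3^{-k})$, and the cost is $O(3^{kd/2})$ by Lemma 3.

His method $Z(h,k)$ has $k$ rounds. It runs such a search for each guess $3^i$, $0\le i<k/h$, with a common $f_*$. In round $l\ge hi+2$, search $i$ tests cells of radius $\frac123^{hi+2-l}$. Fix $m\ge0$ with $3^m\ge L$. Throughout round $l\ge2$ we have

$$f_*-\min f\le \tfrac L2\,3^{hm+2-l}.$$

This is ensured by the first knot if $l\le hm+2$, and by search $m$ afterwards. So the final error is $O(3^{-k})$, and search $i$ splits only $(3^i+L3^{hm})$-critical cells, of radius at least $3^{hi-k}$. By Lemma 3 it costs $O(3^{(k-(h-1)i)d/2}+3^{id})$, uniformly in $i$ and $k$. For $h\ge2$, the sum over $i<k/h$ is $O(3^{kd/2})$.

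## 3 Optimality results

A Monte Carlo method of cost at most $n$ is a random deterministic method $M_\omega$ of cost at most $n$, with $\Delta(M_\omega,f)$ measurable for each $f\in F$. Its error is $\sup_{f\in F}\mathbb E\,\Delta(M_\omega,f)$.

In this section we assume (3). Put $a=D^{1/d}$, so that $\sqrt\varrho<aL/2$, and let $\varepsilon_0=(aL/2-\sqrt\varrho)^2$. The following functions serve for all three kinds of methods.

**Lemma 7** *Let $0<\varepsilon\le\varepsilon_0$. Let $C\subset[0,1]^d$ be a closed cube of side at most $a\sqrt\varepsilon$, and let $W\subset C$ be an open cube with center $y$ and side $2\varepsilon/L$. Define*

$$g(x)=L\operatorname{dist}(x,C),\qquad f_W(x)=\min\{g(x),\ L\|x-y\|-\varepsilon\}.$$

*Then $f_W\in F$, $\min f_W=-\varepsilon$, and $f_W=g\ge0$ outside $W$.*

**Proof.** As a minimum of two $L$-Lipschitz functions, $f_W$ satisfies (1). Its least value is $f_W(y)=-\varepsilon$. For $x\notin W$ we have $L\|x-y\|-\varepsilon=L\operatorname{dist}(x,W)\ge g(x)$, so $f_W(x)=g(x)$.

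Let $0<\delta\le\varrho$, so that $\sqrt\delta+\sqrt\varepsilon\le aL/2$. For (2), we show that $A(f_W,\delta)$ lies in a cube of side $a\sqrt\delta$. If $\delta<\varepsilon$, it is the cube with center $y$ and side $2\delta/L\le a\sqrt\delta$. If $\delta\ge\varepsilon$, then $g\le\delta-\varepsilon$ on $A(f_W,\delta)$, because $g=0$ on $W$ and $g=f_W$ elsewhere. So the level set lies in a cube of side

$$a\sqrt\varepsilon+\frac{2(\delta-\varepsilon)}L\le a\sqrt\varepsilon+a(\sqrt\delta-\sqrt\varepsilon)=a\sqrt\delta. \qquad ∎$$

**Theorem 8** *Assume (3), and let $m\in\mathbb N$ be sufficiently large in terms of $d,L,D,\varrho$. Then*

*(a) $\displaystyle e_n\ge\frac{L^2D^{2/d}}{4m^2}$ for $n\le m^d-2$,*

*(b) $\displaystyle e_n^{\rm MC}\ge\Big(1-\frac{n+1}{m^d}\Big)\frac{L^2D^{2/d}}{4m^2}$ for all $n$,*

*(c) $\displaystyle e_n^{\rm non}\ge\frac L{4m}$ for $n\le m^d-1$.*

**Proof.** (a) and (b). Put $\varepsilon=a^2L^2/(4m^2)$ and $C=[0,a\sqrt\varepsilon]^d$. For large $m$ we have $\varepsilon\le\varepsilon_0$ and $C\subset[0,1]^d$. Since $a\sqrt\varepsilon=m\cdot2\varepsilon/L$, the cube $C$ contains $m^d$ disjoint open cubes $W$ as in Lemma 7.

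Let $M$ be a deterministic method of cost at most $n$. Run it on $g$, and interrupt it if it asks for more than $n$ values. At least $m^d-n-1$ of the cubes $W$ contain neither a knot of this run nor its output, if there is one. For such a $W$, the run on $f_W$ sees the same values. It ends within $n$ calls because $f_W\in F$. So both runs return the same point, which lies outside $W$, and $\Delta(M,f_W)\ge\varepsilon$. Hence

$$\Delta(M,f_W)\ge\varepsilon\quad\text{for at least }m^d-n-1\text{ of the }m^d\text{ cubes }W. \tag{5}$$

This proves (a). For (b), apply (5) to each $M_\omega$, average the error over $W$, and take expectations.

(c) Divide $[0,1]^d$ into $m^d$ cubes of side $1/m$. One of them, $C$, has no knot in its interior. It contains two disjoint open cubes $W,W'$ of side $1/(2m)$. Put $\varepsilon=L/(4m)$. For large $m$ we have $\varepsilon\le\varepsilon_0$ and $1/m\le a\sqrt\varepsilon$, so Lemma 7 applies. The functions $f_W$ and $f_{W'}$ agree at all knots and thus lead to the same output. This point misses $W$ or $W'$, so one of the two errors is at least $\varepsilon$. ∎

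**Proof of Theorem 1.** Since $c(d)<3$, the hypotheses on $n$ in Theorem 4(a) and (b) hold for large $n$ with

$$\varepsilon=\tfrac92K^2(3D/n)^{2/d}\qquad\text{and}\qquad\varepsilon=\tfrac92K^2(6KD/n)^{2/d},$$

respectively. The first choice, with $K=L$, gives the upper bound in (a). The second, together with Theorem 4(c), gives (b).

Every deterministic method is a Monte Carlo method, so $e_n^{\rm MC}\le e_n$. Theorem 8(b) with $m=\lceil(2n+2)^{1/d}\rceil$ gives $e_n^{\rm MC}\ge L^2D^{2/d}/(8m^2)$. As $8m^2\le33n^{2/d}$ for large $n$, this completes (a).

The lower bound in (c) follows from Theorem 8(c) with $m=\lceil(n+1)^{1/d}\rceil$. For the upper bound, let $q=\lfloor n^{1/d}\rfloor$ and divide $[0,1]^d$ into $q^d$ congruent cubes. The best of their centers has error at most $L/(2q)\le Ln^{-1/d}$. ∎
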